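# Stability of Low-rank Fluid-structure Interaction Time Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear fluid-structure interaction problem can be advanced in time for many material samples at once by a θ-scheme whose unknown is a matrix of fixed rank. Without truncation, the scheme is unconditionally energy stable for θ ≥ 1/2. We show that truncation can destroy this property. Let every step be solved exactly and then truncated by the singular value decomposition, in the $L^2$ norm or, on uniform meshes, in the Frobenius norm. Suppose that, of two samples, one has the faster shear wave and the other the faster pressure wave. Then, for every rank below the number of samples, the energy can grow by an arbitrary factor within a number of steps that is independent of the time step, provided the time step and then the mesh size are small. The initial data are oscillatory and sample-dependent, and the untruncated solution stays arbitrarily close to the prescribed rank. A similar sign condition covers $H^1$ norms and the energy norm of a reference material. We also give explicit weights for which separate truncation of velocity and deformation satisfies an exact energy balance for all samples, ranks, meshes and time steps.

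## 1. Introduction

A non-stationary linear fluid-structure interaction problem, discretized with $M$ degrees of freedom in space and the θ-scheme in time, yields one recursion for each of $m$ material samples. For vanishing data it reads

$$x_j^i=\Phi_{j,h}\,x_j^{i-1}\qquad\text{for } j\in\{1,\dots,m\}.\tag{1.1}$$

Each sample consists of a shear modulus $\mu_j$, a first Lamé parameter $\lambda_j$ and a fluid density $\rho_j$. In Section 5 of [11], Weinhandl, Benner and Richter collect the unknowns in a matrix $X^i=[x_1^i|\cdots|x_m^i]\in\mathbb R^{M\times m}$. They propose to approximate it at every time step by a matrix of fixed rank $R$, using a truncated GMRES or Chebyshev method. The ideal outcome of such a solver is the best rank $R$ approximation of the exact step,

$$\hat X^i=\mathcal T\big([\Phi_{1,h}\hat x_1^{i-1}|\cdots|\Phi_{m,h}\hat x_m^{i-1}]\big),\tag{1.2}$$

where $\mathcal T$ is the truncated singular value decomposition (SVD). For $\theta\in[\frac12,1]$, no column of (1.1) gains energy. This paper asks whether (1.2) inherits any bound on the energy.

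Earlier results suggest that it should. Theorem 3.1 of [10] shows that truncation preserves stability if one step has norm at most $1+C\Delta t$ in the Frobenius norm. Truncation also does not increase energies that act on one matrix factor at a time, see Lemma 4.1 of [5] and, for the $H^1$ norm, Section 4 of [1]. The instability in Theorem 1 of [7] has a different source, the backward substep of the projector-splitting integrator. For wave problems, symplectic low-rank integrators that preserve the energy by construction are developed in [8] and [3].

These results do not cover (1.2), because the energy changes from column to column. We prove that (1.2) is unstable for every $1\le R<m$ as soon as two samples satisfy an explicit sign condition (Theorem 5.2). For the material samples used in [11], the condition holds for every norm in the class we consider, including the energy norm of the mean material. The failure occurs even though the untruncated solution is almost of rank $R$ at all times. The cause is a self-sustained parametric resonance, in which truncation modulates the effective Lamé parameters and the modulation feeds the waves that produce it.

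Sections 2 and 3 introduce the problem and the truncation. In Section 4, we construct an exponentially growing solution of a plane wave model and show that, for two samples and the Frobenius norm, the sign condition is sharp in this model. Section 5 transfers the growth to the finite element scheme. An unconditionally stable truncation is given in Section 6, and the samples of [11] are examined in Section 7.

## 2. The Non-stationary Linear Fluid-structure Interaction Problem

Let $d\in\{2,3\}$. A bounded Lipschitz domain $\Omega\subset\mathbb R^d$ is split into Lipschitz domains $F$ (fluid) and $S$ (solid). The solid is clamped on $\partial S\cap\partial\Omega$, which has positive measure, and the outflow boundary $\Gamma_f^{\rm out}\subset\partial\Omega$ has positive distance from $S$. We set

$$\mathcal V:=\{v\in H^1(\Omega)^d: v=0\text{ on }\partial\Omega\setminus\Gamma_f^{\rm out}\},\qquad \mathcal H:=L^2(F)\times L^2(\Omega)^d\times H_0^1(\Omega)^d .$$

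A state $x=(p,v,u)\in\mathcal H$ consists of pressure, velocity and deformation. The solid density $\rho_s$ and the viscosity $\nu_f$ are fixed, and all parameters are positive. Define

$$\begin{aligned}
\mathfrak m_j(v,\varphi)&:=\rho_j\langle v,\varphi\rangle_F+\rho_s\langle v,\varphi\rangle_S, \qquad \mathfrak k(v,\varphi):=\nu_f\langle\nabla v+\nabla v^T,\nabla\varphi\rangle_F,\\
\mathfrak a_j(u,\varphi)&:=\mu_j\langle\nabla u+\nabla u^T,\nabla\varphi\rangle_S+\lambda_j\langle\nabla\cdot u,\nabla\cdot\varphi\rangle_S .
\end{aligned}$$

### 2.1. The θ-Scheme

Throughout, $\theta\in[\frac12,1]$. We use the model of Section 5.1 of [11] with zero boundary data, a velocity that is continuous across the interface, and $\partial_tu=v$ in $S$. Given $x\in\mathcal H$, let $\mathcal R_jx:=(p^\theta,v^\theta,u^\theta)\in L^2(F)\times\mathcal V\times H^1_0(\Omega)^d$ solve

$$\begin{aligned}
\tfrac1{\theta\Delta t}\mathfrak m_j(v^\theta-v,\varphi)+\mathfrak a_j(u^\theta,\varphi)+\rho_j\mathfrak k(v^\theta,\varphi)-\langle p^\theta,\nabla\cdot\varphi\rangle_F&=0,\\
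\langle\nabla\cdot v^\theta,\xi\rangle_F=0,\qquad \langle\nabla u^\theta,\nabla\varphi'\rangle_F=0,\qquad u^\theta-u-\theta\Delta t\,v^\theta&=0\ \text{ in }S
\end{aligned}\tag{2.1}$$

for all $\varphi\in\mathcal V$, $\xi\in L^2(F)$ and $\varphi'\in H_0^1(F)^d$. One time step is $\Phi_j:=\theta^{-1}(\mathcal R_j-(1-\theta)I)$.

**Definition 2.1** (Energy). We write $\|x\|_j^2:=\mathfrak m_j(v,v)+\mathfrak a_j(u,u)$ and $\|X\|_E^2:=\sum_j\|x_j\|_j^2$.

**Lemma 2.2** (Bound for One Step). *For $\Delta t\le1$, the operators $\mathcal R_j$ and $\Phi_j$ have norm at most $C/\Delta t$ on $\mathcal H$.*

*Proof.* Eliminating $u^\theta$ in $S$ gives a saddle point problem for $(v^\theta,p^\theta)$. Its main form is coercive on $\mathcal V$ by Korn's inequality. The divergence maps $\mathcal V$ onto $L^2(F)$, since a datum on $F$ can be extended to $\Omega$ with mean zero. So (2.1) is uniquely solvable. Testing with $v^\theta$ yields

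$$\|\mathcal R_jx\|_j^2+2\theta\Delta t\rho_j\mathfrak k(v^\theta,v^\theta)\le\|x\|_j^2.$$

Korn's inequality on the clamped solid and the boundedness of the harmonic extension control $u^\theta$ in $H^1(\Omega)$. The inf-sup condition then gives $\|p^\theta\|_{L^2(F)}\le C\|x\|_j/\Delta t$. ∎

### 2.2. Discretization in Space

Let $\mathcal H_h\subset\mathcal H$ be conforming finite element spaces on matching meshes, with the same elements for $v$ and $u$. A symmetric positive semidefinite stabilization $\mathfrak s_h(p^\theta,\xi)$ may be added to the divergence equation. The resulting step is $\Phi_{j,h}$, and finite element functions are identified with their coefficient vectors.

We assume that the discretization is convergent in the following sense.

- For $v,u\in C_c^\infty(S)^d$, the interpolant of $(0,v,u)$ vanishes on $F$ for small $h$ and converges in $\mathcal H$.
- For fixed $\Delta t$, the step $\Phi_{j,h}$ is well defined, and $x_h\to x$ in $\mathcal H$ implies $\Phi_{j,h}x_h\to\Phi_jx$ in $\mathcal H$.

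These are the usual properties of inf-sup stable pairs and of the stabilized $Q_1$ elements in Chapter 4 of [9]. For $x^+=\Phi_{j,h}x$, testing with $v^\theta$ and $p^\theta$ gives

$$\|x^+\|_j^2+(2\theta-1)\|x^+-x\|_j^2+2\Delta t\big(\rho_j\mathfrak k(v^\theta,v^\theta)+\mathfrak s_h(p^\theta,p^\theta)\big)=\|x\|_j^2 .\tag{2.2}$$

## 3. The Low-rank θ-Scheme

### 3.1. Truncation

**Definition 3.1** (Weighted Truncation). Let $G$ be symmetric positive semidefinite, and let $H\in\mathbb R^{m\times m}$ be diagonal and positive definite. Let $\Pi$ be the orthogonal projector onto eigenvectors for the $R$ largest eigenvalues of $H^{1/2}X^TGXH^{1/2}$. We set

$$\mathcal T_{G,H}(X):=XH^{1/2}\Pi H^{-1/2}.$$

This matrix minimizes $\|G^{1/2}(X-Y)H^{1/2}\|_F$ over all $Y$ of rank at most $R$. The truncation in [11] is $\mathcal T_{I,I}$. The next lemma is the known orthogonality behind the results of [1] and [5] mentioned above.

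**Lemma 3.2** (Orthogonality). *Let $W$ and $C$ be symmetric, and let $Q(X):=\operatorname{tr}(X^TGXC)+\operatorname{tr}(X^TWXH)$. Then $\hat X=\mathcal T_{G,H}(X)$ satisfies*

$$Q(X)=Q(\hat X)+Q(X-\hat X).$$

*Proof.* Since $\Pi$ commutes with $H^{1/2}X^TGXH^{1/2}$, we have $\hat X^TG(X-\hat X)=0$. Since $\Pi(I-\Pi)=0$, we have $\hat XH(X-\hat X)^T=0$. So the mixed terms vanish. ∎

### 3.2. Admissible Norms and Crossing Pairs

Transversal (shear) and longitudinal (pressure) waves are labeled by the polarization $a\in\{\perp,\parallel\}$. Their moduli are

$$c_j^\perp:=\mu_j,\qquad c_j^\parallel:=\lambda_j+2\mu_j .$$

For $u\in C_c^\infty(S)^d$, it holds $\mathfrak a_j(u,u)=c_j^\perp\|\operatorname{curl}u\|^2+c_j^\parallel\|\nabla\cdot u\|^2$.

**Definition 3.3** (Admissible Norm). Let $(\cdot,\cdot)_h$ be semi-inner products on $\mathcal H_h$ with matrices $G$, independent of $\Delta t$. They are *admissible* if there is a bounded bilinear form $(\cdot,\cdot)_*$ on $\mathcal H$ with two properties.

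1. If $x_h\to x$ and $x_h'\to x'$ in $\mathcal H$, then $(x_h,x_h')_h\to(x,x')_*$.
2. There are constants $g^0,g^\perp,g^\parallel\ge0$ such that, for $x=(0,v,u)$ with $v,u\in C_c^\infty(S)^d$,
$$(x,x)_*=\rho_s\|v\|^2+g^0\|u\|^2+g^\perp\|\operatorname{curl}u\|^2+g^\parallel\|\nabla\cdot u\|^2 .$$

A constant factor in $G$ does not affect the truncation, so the following choices are covered.

- The $L^2$ norm has $g^\perp=g^\parallel=0$.
- The Euclidean norm of $Q_1$ nodal values on uniform Cartesian meshes also has $g^\perp=g^\parallel=0$. Indeed, $h^d$ times its square is bounded by a multiple of the squared $L^2$ norm and is a Riemann sum for continuous functions. This is the Frobenius norm of [11].
- The norm of $\mathcal H$ has $g^\perp=g^\parallel=\rho_s$.
- The energy of a reference material has $g^\perp=\mu_0$ and $g^\parallel=\lambda_0+2\mu_0$. Terms for the pressure and the fluid deformation may be added.

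**Definition 3.4** (Crossing Pair). Two samples, numbered $1$ and $2$, form a *crossing pair* if $c_1^a\ne c_2^a$ for both polarizations and

$$w^\perp w^\parallel<0,\qquad\text{where}\quad w^a:=\frac{c_2^a-g^a}{c_2^a-c_1^a}.\tag{3.1}$$

For $g^\perp=g^\parallel=0$, this means that one sample has the faster shear wave and the other the faster pressure wave.

## 4. The Plane Wave Model

Consider finitely many modes $l$, each with a polarization $a=a(l)$ and a frequency $\omega_l>0$. A state is $z=(u_l,v_l)_l$. For sample $j$, it evolves by $\dot z=A_jz$, which stands for

$$\dot u_l=\omega_lv_l,\qquad\dot v_l=-\omega_l\frac{c_j^a}{c_1^a}u_l .$$

With $\beta^a:=g^a/c_1^a$, the energy and the squared truncation norm are

$$E_j(z):=\sum_l\Big(v_l^2+\frac{c_j^a}{c_1^a}u_l^2\Big),\qquad N(z):=\sum_l\big(v_l^2+\beta^au_l^2\big).$$

We also write $N(z,z')$ and $E_j(z,z')$ for the bilinear forms, and $E(Z):=\sum_jE_j(z_j)$. The *model scheme* with step size $\tau$ is (1.2) with the truncation $\mathcal T_{N,I}$ and the steps

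$$\Psi_j:=(I-\theta\tau A_j)^{-1}(I+(1-\theta)\tau A_j).$$

In this section, $m=2$ and $R=1$. We set $b^a:=c_2^a/c_1^a-1$ and note that $\beta^a-1=(1-w^a)b^a$.

### 4.1. The Limit of Small Time Steps

Write a matrix of rank one as $zq^T$ with $q=(\cos\alpha,\sin\alpha)^T$, and consider

$$\dot z=(\cos^2\!\alpha\,A_1+\sin^2\!\alpha\,A_2)z,\qquad\dot\alpha=\sin\alpha\cos\alpha\,\frac{N(z,(A_2-A_1)z)}{N(z)} .\tag{4.1}$$

This is the dynamical low-rank approximation [6] of the model. That it arises as the limit of repeated truncation is a general fact, see [2]. We need the following version.

**Lemma 4.1** (Limit Equation). *Let $(z,\alpha)$ solve (4.1) on a compact time interval with $N(z)>0$. As $\tau\to0$, the model scheme with the same initial value converges uniformly to $zq^T$. Before each truncation, the larger eigenvalue of the Gram matrix is bounded away from zero and the smaller one is $O(\tau^2)$.*

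*Proof.* One step maps $zq^T$ to $zq^T+\tau Y+O(\tau^2)$, where $Y=[\cos\alpha\,A_1z\,|\,\sin\alpha\,A_2z]$. With $q'=(-\sin\alpha,\cos\alpha)^T$, we have $Yq'=\sin\alpha\cos\alpha\,(A_2-A_1)z$. In the basis $(q,q')$, the Gram matrix has diagonal entries $N(z)+O(\tau)$ and $O(\tau^2)$, and off-diagonal entry $\tau N(z,Yq')+O(\tau^2)$.

Its larger eigenvalue is therefore simple, and the new values are smooth functions of $(z,\alpha,\tau)$ with

$$\alpha^+=\alpha+\tau\frac{N(z,Yq')}{N(z)}+O(\tau^2),\qquad z^+=z+\tau Yq+O(\tau^2).$$

This is a consistent one-step method for (4.1), and hence it converges. ∎

Let $y:=\sum_lb^au_l^2$. Then $N(z,(A_2-A_1)z)=-\dot y/2$. We substitute

$$\tan^2\alpha=\delta s,\qquad u_l=\sqrt{I_l}\cos(\psi_l/2),\qquad v_l=-\sqrt{I_l}\sin(\psi_l/2),$$

with a parameter $\delta>0$ and $s(0)=1$. System (4.1) becomes

$$\dot I_l=\omega_lb^a\frac{\delta s}{1+\delta s}I_l\sin\psi_l,\qquad
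\dot\psi_l=2\omega_l+\omega_lb^a\frac{\delta s}{1+\delta s}(1+\cos\psi_l),\qquad
\dot s=-\frac{s\dot y}{N},\tag{4.2}$$

where

$$\dot y=-\sum_l\omega_lb^aI_l\sin\psi_l,\qquad N=\frac12\sum_lI_l\big(1+\beta^a+(\beta^a-1)\cos\psi_l\big).$$

As long as $N>0$, this system is smooth in $\delta$, including at $\delta=0$.

### 4.2. A Growing Solution

We use eight modes $l=(a,k,\pm)$ with $k\in\{1,2\}$. For $\delta=0$ and $\omega_l=k/2$, the $I_l$ are constant and $\psi_l=\psi_l(0)+kt$. Define

$$\zeta_{a,k}:=\sum_\pm I_l(0)\,\mathrm e^{\mathrm i\psi_l(0)},\qquad\bar N:=\sum_l\frac{1+\beta^a}2I_l(0),\qquad f_{a,k}(t):=\frac{b^a}2\operatorname{Re}\big(\zeta_{a,k}\mathrm e^{\mathrm ikt}\big).$$

Then

$$\dot y=\sum_{a,k}\dot f_{a,k},\qquad N=\bar N+\sum_{a,k}(1-w^a)f_{a,k},\qquad s(t)=\exp\Big(-\int_0^t\frac{\dot y}N\Big).\tag{4.3}$$

So $s$ depends only on $\zeta\in\mathbb C^4$ and $\bar N$. All further integrals in this subsection are over $[0,2\pi]$. Define real-linear functionals on $\mathbb C$ and numbers by

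$$\Lambda_{a,k}(\zeta'):=\frac{kb^a}2\int s\operatorname{Im}\big(\zeta'\mathrm e^{\mathrm ikt}\big)\,dt,\qquad\Gamma_{a,k}:=\Lambda_{a,k}(\zeta_{a,k})=-\int s\dot f_{a,k}\,dt .$$

To first order in $\delta$, mode $l$ grows by the factor $1+\delta\Lambda_{a,k}(\mathrm e^{\mathrm i\psi_l(0)})$ per period. The goal is to make $s$ periodic and all these factors equal and greater than one.

**Lemma 4.2** (Choice of the Profile). *Let (3.1) hold, and put $\bar N=1$ in (4.3). There is a $\zeta\in\mathbb C^4$ such that $N>0$, the function $J(\zeta):=\log s(2\pi)$ vanishes with nonzero gradient, and*

$$\gamma:=\sum_{a,k}\frac{1+\beta^a}2\Gamma_{a,k}>0,\qquad\Gamma_{a,k}>\gamma|\zeta_{a,k}|\quad\text{for all }a,k.\tag{4.4}$$

*Proof.* Put $y_k:=\sum_af_{a,k}$ and $r_k:=-\sum_aw^af_{a,k}$, so that $N=1+y_1+y_2+r_1+r_2$. Since $w^\perp\ne w^\parallel$ and $b^a\neq0$, the harmonics $y_k$ and $r_k$ can be prescribed freely. For small $\epsilon>0$ and real $p_1,p_2$, choose

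$$\begin{aligned}
y_1&=\epsilon^2\sin t,& r_1&=\epsilon(2\sin t+p_1\cos t),\\
y_2&=\tfrac12\epsilon^2\sin2t,& r_2&=\epsilon(3\sin2t+p_2\cos2t).
\end{aligned}$$

Then $\zeta=O(\epsilon)$ and $N>0$. With $P:=\cos t+\cos2t$, we have $\dot y=\epsilon^2P$ and $s=1+O(\epsilon^2)$. Hence

$$\dot s=-\epsilon^2P\,\big(1-r_1-r_2+O(\epsilon^2)\big),\tag{4.5}$$

and $-\dot y/N$ has the same expansion. It follows that

$$J=\pi\epsilon^3\big(p_1+p_2+O(\epsilon)\big),\qquad\int\dot s\,r_1=-\pi\epsilon^3\big(p_1+O(\epsilon)\big).$$

Divided by $\epsilon^3$, both expressions are analytic in $(\epsilon,p_1,p_2)$. By the implicit function theorem, both vanish for suitable $p_1,p_2=O(\epsilon)$, and $\partial J/\partial p_2\ne0$ there.

Now $s$ is periodic, so $\Gamma_{a,k}=\int\dot sf_{a,k}$. Moreover,

$$\int\dot sN=-\int s\dot y=\int\dot s\,(y_1+y_2).$$

This gives $\int\dot s(r_1+r_2)=0$, and thus also $\int\dot s\,r_2=0$. In other words,

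$$w^\perp\Gamma_{\perp,k}+w^\parallel\Gamma_{\parallel,k}=0\qquad\text{for }k\in\{1,2\}.\tag{4.6}$$

On the other hand, $\int Py_k=0$ by parity, and

$$\int P\,(2\sin t+3\sin2t)\sin t=-\pi+\frac{3\pi}2=\frac\pi2,\qquad\int P\,(2\sin t+3\sin2t)\,\frac{\sin2t}2=\frac\pi2 .$$

So (4.5) yields

$$\Gamma_{\perp,k}+\Gamma_{\parallel,k}=\int\dot s\,y_k=\frac\pi2\epsilon^5+O(\epsilon^6)\qquad\text{for }k\in\{1,2\}.$$

Since $w^\perp$ and $w^\parallel$ have opposite signs, (4.6) shows that each $\Gamma_{a,k}$ is a fixed positive fraction of this sum. Thus all $\Gamma_{a,k}$ and $\gamma$ are positive and of exact order $\epsilon^5$. As $\zeta=O(\epsilon)$, (4.4) holds for small $\epsilon$. ∎

**Theorem 4.3** (Exponential Growth). *Let the two samples form a crossing pair. For every sufficiently small $\delta>0$, there are eight modes, a number $\gamma>0$ and a solution of (4.1) on $[0,\infty)$ with $N(z)>0$ and $\tan^2\alpha(0)=\delta$ such that $Z=zq^T$ satisfies*

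$$E\big(Z(2\pi K)\big)=\mathrm e^{\delta\gamma K}E\big(Z(0)\big)\qquad\text{for all }K\in\mathbb N.$$

*Proof.* We regard $\omega_l$, $I_l(0)$, $\psi_l(0)$ and $\gamma$ as unknowns and impose on the solution of (4.2) the conditions

$$\psi_l(2\pi)-\psi_l(0)=2\pi k,\qquad\int\frac{\omega_lb^as\sin\psi_l}{1+\delta s}\,dt=\gamma,\qquad\log s(2\pi)=0,\qquad\bar N=1,\tag{4.7}$$

the first two for every $l$. These equations are smooth in the unknowns and in $\delta$.

*A solution for $\delta=0$.* The first equations say that $\omega_l=k/2$. The second ones then read $\Lambda_{a,k}(\mathrm e^{\mathrm i\psi_l(0)})=\gamma$.

Take $\zeta$ and $\gamma$ from Lemma 4.2. The line $\{\Lambda_{a,k}=\gamma\}\subset\mathbb C$ contains the point $\gamma\zeta_{a,k}/\Gamma_{a,k}$, which lies in the open unit disk by (4.4). So the line meets the unit circle transversally in two points. We take them as $\mathrm e^{\mathrm i\psi_l(0)}$ for $l=(a,k,\pm)$.

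The point $\gamma\zeta_{a,k}/\Gamma_{a,k}$ is a strict convex combination of these two points. Hence there are $I_l(0)>0$ that reproduce $\zeta_{a,k}$, and they satisfy

$$\sum_\pm I_l(0)=\Gamma_{a,k}/\gamma.\tag{4.8}$$

The definition of $\gamma$ now gives $\bar N=1$, so (4.7) holds.

*The derivative is onto.* At $\delta=0$, the first equations involve only the $\omega_l$ and are nondegenerate in them. It suffices to treat the other equations with $\omega_l=k/2$.

The two points on each line are linearly independent over $\mathbb R$, because $\gamma\ne0$. So we may use $(\zeta,\psi_l(0))$ as coordinates in place of $(I_l(0),\psi_l(0))$. Subtracting multiples of the derivative of the last equation, we may also freeze $\bar N=1$ in the second and third equations. The system is then triangular.

- The third equation is $J(\zeta)=0$, and its gradient is nonzero.
- For fixed $\zeta$ and $\gamma$, each of the second equations is nondegenerate in its own $\psi_l(0)$, by transversality.
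- For fixed $\zeta$, along solutions of the second equations, (4.8) gives $\bar N=\gamma^{-1}\sum_{a,k}\frac12(1+\beta^a)\Gamma_{a,k}$. Its derivative with respect to $\gamma$ is $-1/\gamma\neq0$.

*Continuation.* By the implicit function theorem, (4.7) has a solution for small $\delta>0$, still with $I_l(0)>0$, $\gamma>0$ and $N>0$. The second equations in (4.7) mean that $I_l(2\pi)=\mathrm e^{\delta\gamma}I_l(0)$. System (4.2) is $2\pi$-periodic in each $\psi_l$ and invariant under a common scaling of all $I_l$. Hence the solution repeats itself, and every $I_l$ gains the factor $\mathrm e^{\delta\gamma}$ in each period. ∎

### 4.3. Sharpness of the Sign Condition

**Theorem 4.4** (Bounded Case). *Suppose that $w^\perp,w^\parallel>1$ or $w^\perp,w^\parallel<0$. Then the model scheme with $m=2$ and $R=1$ satisfies $E(\hat Z^i)\le C\,E(\hat Z^0)$ for all $i$, with $C$ independent of $\tau$ and of the modes.*

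*Proof.* Exchanging the samples replaces $w^a$ by $1-w^a$, so assume $w^a>1$. Let $E_j^a$ be the part of $E_j$ with polarization $a$, and let

$$Q(Z):=\sum_a\big(w^aE_1^a(z_1)+(w^a-1)E_2^a(z_2)\big).$$

This form is equivalent to $E$, and the θ-step does not increase it. From $(w^a-1)b^a=1-\beta^a$, we get $\sum_a\big(w^aE_1^a-(w^a-1)E_2^a\big)=N$. Therefore

$$Q(Z)=N(z_1)+W(z_1)+W(z_2),\qquad W:=\sum_a(w^a-1)E_2^a .$$

By Lemma 3.2, truncation does not increase $Q$ either. ∎

**Remark 4.5.** For $g^\perp=g^\parallel=0$ and $c_1^a\ne c_2^a$, the two theorems exhaust all cases. The two-sample model is then stable if and only if one sample is faster for both types of waves. For a crossing pair, $Q$ is still conserved by (4.1), but it is indefinite. The growing solution lies on its null cone.

## 5. Instability of the Low-rank θ-Scheme

We return to general $m$ and $R$. For a word $\mathbf j=(j_1,\dots,j_i)$ of sample indices, write $\Psi_{\mathbf j}:=\Psi_{j_i}\cdots\Psi_{j_1}$, and likewise for other step operators. The empty word gives the identity.

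**Lemma 5.1** (Realization of the Model). *Fix an admissible norm, finitely many modes, $\tau>0$, $n\in\mathbb N$ and $\eta'>0$. There is a $\Delta t_0>0$ with the following property. For every $\Delta t\le\Delta t_0$ and all sufficiently small $h$, there is a linear map $z\mapsto x(z)\in\mathcal H_h$, whose values vanish on $F$, such that*

$$\big|\big(\Phi_{\mathbf j,h}x(z),\Phi_{\mathbf j',h}x(z')\big)_h-N(\Psi_{\mathbf j}z,\Psi_{\mathbf j'}z')\big|\le\eta'|z||z'|$$

*for all words of length at most $n$. The same estimate holds with the energy product of any sample $j$ in place of $(\cdot,\cdot)_h$ and $E_j$ in place of $N$.*

*Proof.* *Step 1: wave packets in $\mathbb R^d$.* Choose wave vectors $\kappa_l$ with $c_1^a|\kappa_l|^2=\rho_s\omega_l^2$ such that all $\pm\kappa_l$ are distinct. Choose real fields $\phi_l$ with $\rho_s\|\phi_l\|^2=1$ whose Fourier transforms are smooth and supported within distance $r$ of $\pm\kappa_l$. Take $\phi_l$ divergence free if $a=\perp$ and curl free if $a=\parallel$. Associate with $z$ the pair

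$$U(z):=(v,u)=\Big(\sum_lv_l\phi_l,\ \sum_l\frac{u_l}{\omega_l}\phi_l\Big).$$

Let $L_j:=-\mu_j\Delta-(\lambda_j+\mu_j)\nabla\operatorname{div}$. Let $\Phi_j^\infty$ be the θ-step of size $\tau$ for $\rho_s\partial_tv+L_ju=0$, $\partial_tu=v$ on $\mathbb R^d$.

On each polarization, $\Phi_j^\infty$ is a smooth $2\times2$ Fourier multiplier. At $\pm\kappa_l$ and in the variables $(\omega_lu,v)$, it equals the $l$th block of $\Psi_j$. For small $r$, the Fourier supports of different modes are disjoint. By Plancherel's theorem, the product

$$\rho_s\langle v,v'\rangle+g^\perp\langle\operatorname{curl}u,\operatorname{curl}u'\rangle+g^\parallel\langle\nabla\cdot u,\nabla\cdot u'\rangle\tag{5.1}$$

of $\Phi^\infty_{\mathbf j}U(z)$ and $\Phi^\infty_{\mathbf j'}U(z')$ tends to $N(\Psi_{\mathbf j}z,\Psi_{\mathbf j'}z')$ as $r\to0$. With $c_j^a$ in place of $g^a$, it tends to the corresponding value of $E_j$. Fix $r$ so that all errors are below $\frac13\eta'|z||z'|$. All fields involved are Schwartz functions.

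*Step 2: localization in the solid.* Fix $x_0\in S$ and $\chi\in C_c^\infty(S)$ with $\chi=1$ near $x_0$. Put $\epsilon:=\Delta t/\tau$. For a Schwartz pair $U=(v,u)$, define

$$v_\epsilon:=\epsilon^{-d/2}v\Big(\frac{\cdot-x_0}\epsilon\Big),\qquad u_\epsilon:=\epsilon^{1-d/2}u\Big(\frac{\cdot-x_0}\epsilon\Big),\qquad\mathcal J_\epsilon U:=(0,\chi v_\epsilon,\chi u_\epsilon).$$

The scaling turns the whole-space step of size $\tau$ into the one of size $\Delta t$. It preserves $\|v\|$ and $\|\nabla u\|$, and it multiplies $\|u\|$ by $\epsilon$. Hence $\mathcal J_\epsilon U$ is bounded in $\mathcal H$, and $(\mathcal J_\epsilon U,\mathcal J_\epsilon U')_*$ tends to (5.1) as $\epsilon\to0$.

Let $U^\theta=(v^\theta,u^\theta):=\theta\Phi_j^\infty U+(1-\theta)U$ and $f:=L_j(\chi u_\epsilon^\theta)-\chi L_ju_\epsilon^\theta$. Insertion into (2.1) shows that

$$\mathcal J_\epsilon U^\theta=\mathcal R_j\big(\mathcal J_\epsilon U+(0,\theta\Delta t f/\rho_s,0)\big),$$

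since all fluid terms vanish. The support of $f$ stays away from $x_0$, so $\|f\|_{L^2}$ decays faster than any power of $\epsilon$. By Lemma 2.2, so does $\|\Phi_j\mathcal J_\epsilon U-\mathcal J_\epsilon\Phi_j^\infty U\|_{\mathcal H}$.

Each further step costs at most a factor $C/\Delta t$. By induction,

$$\|\Phi_{\mathbf j}\mathcal J_\epsilon U(z)-\mathcal J_\epsilon\Phi_{\mathbf j}^\infty U(z)\|_{\mathcal H}\to0\qquad\text{as }\Delta t\to0$$

for every word of length at most $n$. This includes the pressure and the fluid deformation. Choose $\Delta t_0$ so that this step adds an error of at most $\frac13\eta'|z||z'|$ to each product.

*Step 3: discretization.* For fixed $\Delta t$, let $x(z)$ be the interpolant of $\mathcal J_\epsilon U(z)$. By Subsection 2.2 and Definition 3.3, all discrete products converge as $h\to0$ to those of Step 2. All estimates are uniform in $z$ and $z'$, because the model is finite dimensional. ∎

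**Theorem 5.2** (Instability). *Let $\theta\in[\frac12,1]$ and $1\le R<m$, and let the discretization be as in Section 2. Consider (1.2) with $\mathcal T=\mathcal T_{G,H}$, where $G$ is admissible and $H$ is any fixed positive diagonal matrix. Assume that the samples contain a crossing pair.*

*Then for every $\eta\in(0,1)$, there are $n\in\mathbb N$ and $\Delta t_0>0$ such that the following holds. For every $\Delta t\le\Delta t_0$ and all $h\le h_0(\Delta t,\eta)$, there is an initial value $X^0=\hat X^0$ of rank at most $R$, supported in the solid, with $\|X^0\|_E=1$ and these properties.*

1. *For all $i\ge0$, the untruncated solution satisfies $\|X^i\|_E\le1$ and $\min_{\operatorname{rank}Y\le R}\|X^i-Y\|_E\le\eta$.*
2. *The truncated solution satisfies $\|\hat X^n\|_E\ge1/\eta$.*

*Proof.* Scaling the columns commutes with the time step and changes $\|\cdot\|_E$ by bounded factors. Replacing $X$ by $XH^{1/2}$ and decreasing $\eta$, we may assume $H=I$.

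*Data for the model.* Take the solution from Theorem 4.3 with $\delta\max_a(c_2^a/c_1^a)<\eta^2$, and use its initial value as the first two columns of $Z^0$. Then $E_2(z_2^0)<\eta^2E(Z^0)$.

For each $j\in\{3,\dots,R+1\}$, add two new transversal modes of frequency $1$. Let column $j$ have the states $(1,0)$ and $(0,1)$ in these two modes and vanish in all others. All remaining columns are zero, so $Z^0$ has rank $R$.

Choose $K$ so large that $\mathrm e^{\delta\gamma K}$ times the energy of the first two columns exceeds $4\eta^{-2}E(Z^0)$. Let $\tau=2\pi K/n$.

*The model scheme.* Under the exact flow, the two states of an added column remain linearly independent, so their velocities never vanish together. For large $n$, the value of $N$ on each added column is therefore bounded below during all $n$ steps, uniformly in $n$.

Different blocks of columns occupy different modes, so the Gram matrix is block diagonal. By Lemma 4.1 and induction, it has $R$ eigenvalues bounded away from zero, while all others are $O(\tau^2)$. The truncation thus keeps the added columns and acts on the first two as the rank one truncation.

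Fix $n$ so large that $E(\hat Z^n)>2\eta^{-2}E(Z^0)$ and that there is a gap after the $R$th eigenvalue in every step.

*Transfer.* Let $X^0$ have the columns $x(z_j^0)$ from Lemma 5.1. It has rank at most $R$. If $\Pi^i$ denotes the projector used in step $i$, then

$$\hat x_j^i=\sum_{j'}\Pi^i_{j'j}\,\Phi_{j',h}\hat x_{j'}^{i-1}.$$

So every column is a linear combination of vectors $\Phi_{\mathbf j,h}x_{j'}^0$, with coefficients that are polynomials in the entries of the projectors. In turn, $\Pi^i$ is determined by the earlier projectors and the products $(\cdot,\cdot)_h$ of these vectors. The model scheme obeys the same formulas with $\Psi_j$ and $N$.

A spectral projector is continuous wherever the gap is open. Hence $\|\hat X^n\|_E^2$ is a function of the finitely many products in Lemma 5.1, and it is continuous at their model values. For small $\eta'$, we obtain

$$\|\hat X^n\|_E\ge\eta^{-1}\|X^0\|_E\qquad\text{and}\qquad\|x_2^0\|_2\le\eta\|X^0\|_E ,$$

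where $\|\cdot\|_2$ is the energy norm of sample $2$. The scheme is homogeneous, so we may normalize $\|X^0\|_E=1$.

By (2.2), no column of the untruncated solution gains energy. Only its first $R+1$ columns are nonzero. Setting the second one to zero gives a matrix of rank at most $R$ at distance at most $\eta$. ∎

**Remark 5.3.** Since $n$ does not depend on $\Delta t$, the growth takes place in an arbitrarily short time. Under the assumptions of the theorem, there is therefore no stability constant that is uniform in $h$ and $\Delta t$ on any time interval. There is also no uniform bound for the error of (1.2) by a multiple of the best rank $R$ approximation errors of the untruncated solution.

## 6. A Stable Truncation

Changing $G$ and $H$ in a single SVD does not help as long as a crossing pair exists. However, the kinetic and the elastic energy each consist of only two terms, and this can be exploited.

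**Lemma 6.1** (Energies With Two Terms). *Let $B$ and $B'$ be symmetric positive semidefinite, let $\sigma_j,t_j>0$, and let*

$$Q(X):=\sum_j\sigma_j\,x_j^T(B+t_jB')x_j .$$

*Set $t_0:=\frac12\min_jt_j$, $G:=B+t_0B'$ and $H:=\operatorname{diag}\big(\sigma_j(t_j-t_0)\big)$. Then $\hat X=\mathcal T_{G,H}(X)$ satisfies*

$$Q(X)=Q(\hat X)+Q(X-\hat X),\qquad Q(X-\hat X)\le\Big(4\,\frac{\max_jt_j}{\min_jt_j}-2\Big)\min_{\operatorname{rank}Y\le R}Q(X-Y).$$

*Proof.* We have $Q(X)=\operatorname{tr}\big(X^TGX\operatorname{diag}(\sigma_j)\big)+\operatorname{tr}(X^TB'XH)$, so Lemma 3.2 gives the identity. From $G\le B+t_jB'\le(t_j/t_0)G$ and $t_j\le2(t_j-t_0)$, it follows that

$$\frac{\|G^{1/2}XH^{1/2}\|_F^2}{\max_jt_j-t_0}\le Q(X)\le\frac2{t_0}\|G^{1/2}XH^{1/2}\|_F^2 .$$

The inequality follows because $\hat X$ is optimal in the weighted norm. ∎

Let $V$ be the velocity block of $X$, and let $U$ be the block of the deformation restricted to $S$. These two blocks determine $\|X\|_E$ and their own values at the next step. We truncate them separately, as is also done for second order equations in [4], and use Lemma 6.1 with the following data.

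| Block | $B$ discretizes | $B'$ discretizes | $\sigma_j$ | $t_j$ |
|---|---|---|---|---|
| $V$ | $\rho_s\langle v,\varphi\rangle_S$ | $\langle v,\varphi\rangle_F$ | $1$ | $\rho_j$ |
| $U$ | $\langle\nabla u+\nabla u^T,\nabla\varphi\rangle_S$ | $\langle\nabla\cdot u,\nabla\cdot\varphi\rangle_S$ | $\mu_j$ | $\lambda_j/\mu_j$ |

The resulting weights are denoted by $(G_v,H_v)$ and $(G_u,H_u)$.

> **Algorithm 1** (θ-Scheme With Weighted Truncation)
>
> **Require:** Rank $R$, number of steps $n$, initial value $\hat X^0$
>
> **for** $i=1,\dots,n$ **do**
> 1. Compute $\tilde X^i:=[\Phi_{1,h}\hat x_1^{i-1}|\cdots|\Phi_{m,h}\hat x_m^{i-1}]$.
> 2. Set $\hat V^i:=\mathcal T_{G_v,H_v}(\tilde V^i)$ and $\hat U^i:=\mathcal T_{G_u,H_u}(\tilde U^i)$.
> 3. Truncate the pressure and the remaining fluid deformation in any way.

For a matrix in factored form with $r$ terms, the weights require $r$ products with the sparse matrix $G$. No factorization of $G$ is needed.

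**Theorem 6.2** (Unconditional Stability). *Let $\theta\in[\frac12,1]$, and let the positive samples, $R$, $h$ and $\Delta t$ be arbitrary. For Algorithm 1, set $\mathcal E^i:=\tilde X^i-\hat X^i$. Let $\mathcal D^i\ge0$ be the dissipation in (2.2) at step $i$, summed over the samples. Then*

$$\|\hat X^n\|_E^2+\sum_{i=1}^n\big(\|\mathcal E^i\|_E^2+\mathcal D^i\big)=\|\hat X^0\|_E^2 .$$

*Let $\varkappa$ be the larger of the ratios $\max_jt_j/\min_jt_j$ of the two blocks, and let $X^0=\hat X^0$. Then also*

$$\|\mathcal E^i\|_E\le\sqrt{4\varkappa-2}\,\min_{\operatorname{rank}Y\le R}\|\tilde X^i-Y\|_E,\qquad\|\hat X^n-X^n\|_E\le\sum_{i=1}^n\|\mathcal E^i\|_E .$$

*Proof.* The energy is the sum of the two forms $Q$ in the table. Lemma 6.1 gives $\|\tilde X^i\|_E^2=\|\hat X^i\|_E^2+\|\mathcal E^i\|_E^2$, and (2.2) gives $\|\tilde X^i\|_E^2+\mathcal D^i=\|\hat X^{i-1}\|_E^2$. Summation proves the balance.

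The first inequality follows from Lemma 6.1, since the blocks of $Y$ have rank at most $R$. For the second one, apply (2.2) to $\hat X^{i-1}-X^{i-1}$ and use the triangle inequality. ∎

For samples on a line, one SVD without column weights suffices if the reference material is placed correctly. This also shows that the assumption on the samples in Theorem 5.2 cannot be dropped.

**Theorem 6.3** (Samples on a Half-line). *Let $(\mu_j,\lambda_j,\rho_j)=\pi_0+t_j\pi'$ with $t_j>0$, where $\pi_0$ has positive entries. Let $G$ be the energy matrix of the material $\pi_0$. Then (1.2) with $\mathcal T_{G,I}$ satisfies*

$$\|\hat X^n\|_E^2\le\frac{\max_jt_j}{\min_jt_j}\,\|\hat X^0\|_E^2\qquad\text{for all }n,\ R,\ h\text{ and }\Delta t.$$

*Proof.* The energy matrix of sample $j$ is $G+t_jW$ with a symmetric matrix $W$. So

$$\sum_jt_j^{-1}\|x_j\|_j^2=\operatorname{tr}\big(X^TGX\operatorname{diag}(t_j^{-1})\big)+\operatorname{tr}(X^TWX).$$

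By (2.2) and Lemma 3.2, neither the step nor the truncation increases this nonnegative form. ∎

## 7. The Samples of the Jetty Example

Section 8.3 of [11] uses a tensor grid of $m=8000$ samples with $20$ values per parameter. In units of $10^4$, the shear modulus ranges from $3$ to $5$ and the first Lamé parameter from $10$ to $20$. The fluid density ranges from $50$ to $200$.

These samples contain a crossing pair for every admissible norm. To see this, consider the $19$ materials with $\lambda=20$ and $\mu<5$, which have the moduli $(\mu,20+2\mu)$. At most two of them satisfy $c^\perp=g^\perp$ or $c^\parallel=g^\parallel$. Take any other one as sample $2$.

As sample $1$, take either $(\mu,\lambda)=(5,10)$ or $(\mu,\lambda)=(5,20)$, with moduli $(5,20)$ and $(5,30)$, respectively. The product $(c_2^\perp-c_1^\perp)(c_2^\parallel-c_1^\parallel)$ is negative in the first case and positive in the second. So one of the two choices satisfies (3.1).

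For these samples and every geometry of Section 2, Theorem 5.2 therefore applies to all ranks $1\le R\le7999$. It covers the Frobenius norm on uniform meshes as well as the energy norm of the mean material. For Algorithm 1, the two ratios are $4$ and $10/3$. Each of its truncations is optimal in the energy norm up to the factor $\sqrt{14}<3.75$.

## 8. Conclusions

An exact θ-step followed by an optimal truncation need not be stable, even if the truncation uses the energy norm of a reference material and the untruncated solution is almost of the prescribed rank. One crossing pair of samples suffices for this. Separate truncation of velocity and deformation with the weights of Section 6 restores an exact energy balance for every set of positive samples.

Theorem 5.2 is a worst-case statement. Its initial data depend on the sample and on $\Delta t$, the mesh has to resolve them, and the proof gives no useful bound on the number of steps. We have not studied how often the growth occurs in computations. Both the negative and the positive results concern exactly solved steps, so the effect of truncations inside an iterative solver remains open. The converse in Theorem 4.4 is proved only for the plane wave model, since in a bounded solid the boundary converts shear and pressure waves into each other.

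## References

[1] M. Ali and A. Nouy, *Singular value decomposition in Sobolev spaces: Part I*, arXiv:1809.11001.

[2] F. Feppon and P. F. J. Lermusiaux, *A geometric approach to dynamical model order reduction*, SIAM J. Matrix Anal. Appl., 39 (2018).

[3] D. Goutaudier, *Structure-preserving dynamical low-rank approximation for parametric elastic guided waves*, arXiv:2606.30469.

[4] M. Hochbruck, M. Neher, and S. Schrammer, *Dynamical low-rank integrators for second-order matrix differential equations*, BIT, 63 (2023).

[5] H. Hu and H. Yu, *An energy-constrained implicit step-and-truncate algorithm and its robust error estimates*, arXiv:2610.41606.

[6] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 434–454.

[7] J. Kusch, L. Einkemmer, and G. Ceruti, *On the stability of robust dynamical low-rank approximations for hyperbolic problems*, arXiv:2107.07282.

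[8] E. Musharbash, F. Nobile, and E. Vidličková, *Symplectic dynamical low rank approximation of wave equations with random parameters*, BIT, 60 (2020).

[9] T. Richter, *Fluid-structure Interactions*, Lecture Notes in Computational Science and Engineering 118, Springer, 2017.

[10] A. Rodgers and D. Venturi, *Stability analysis of hierarchical tensor methods for time-dependent PDEs*, arXiv:1908.09803.

[11] R. Weinhandl, P. Benner, and T. Richter, *Low-rank linear fluid-structure interaction discretizations*, arXiv:1905.11000.
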